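\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\inn}{int}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Area-preserving shape perturbations]
{Area-preserving realization of Lipschitz shape perturbations
and application to Stokes problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Coordinate transformations with constant Jacobian are considered for
Lipschitz perturbations of a bounded domain in $\R^d$. Only these
transformations map the pressure space of the no-slip Stokes problem
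bijectively. Although a bi-Lipschitz map with prescribed Jacobian need not
exist, we show that every bi-Lipschitz deformation can be given a constant
Jacobian, without changing its boundary values, if and only if the domain
supports the improved Poincar\'e inequality. This is proved for arbitrary
deformations when $d\ne4$, and for flows of Lipschitz velocities in all
dimensions. Near the identity the correction depends analytically on the
perturbation. For domains with Hardy's inequality, the criterion is
equivalent to the inf-sup condition of the Stokes problem.
\end{abstract}

\maketitle

\section{Introduction}

Our goal is to decide when a Lipschitz perturbation of a shape can be carried
out by an area-preserving map, that is, by a map preserving Lebesgue measure
in $\R^d$.

Such maps describe deformations of incompressible bodies, and they are
required as boundary charts in some treatments of mixed boundary value
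problems, see \cite{HR}. Our motivation is the primal-dual shape sensitivity
analysis of Kovtunenko and Ohtsuka \cite{KO}. It assumes that the constraint
operator is surjective and that the coordinate transformation $\phi$ maps the
dual cones bijectively. For the no-slip Stokes problem in $\Omega$, the first
assumption is the Ladyzhenskaya--Babu\v{s}ka--Brezzi (LBB) condition. The
second asks for a bijection between pressures of zero mean,
\begin{equation}\label{BS}\tag{BS}
[\mu\mapsto\mu\circ\phi]:\ L^2_0(\phi(\Omega))\to L^2_0(\Omega).
\end{equation}
By the change of variables formula, \eqref{BS} holds exactly when
\begin{equation}\label{CJ}\tag{CJ}
J\phi:=|\det\nabla\phi|=|\phi(\Omega)|/|\Omega|\quad\text{a.e. in }\Omega .
\end{equation}
For this reason \cite[Corollary~3.1]{KO} is restricted to area-preserving
maps, with translations and rotations as examples.

The perturbed shape, however, does not depend on the values of $\phi$ inside
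$\Omega$. We therefore ask whether \eqref{CJ} can always be achieved by an
{\em interior correction}
\begin{equation}\label{IC}\tag{IC}
\phi\mapsto\phi\circ h,\qquad h\text{ bi-Lipschitz},\quad
h=\id\text{ outside }\Omega .
\end{equation}

This is a prescribed Jacobian problem for $h$. It is solvable for smooth or
H\"older data in smooth domains, see \cite{Mos,DM}, and in the class of
homeomorphisms, see \cite{OU}. The Lipschitz class used in shape optimization
is exceptional. By \cite{BK,Mc}, there are densities arbitrarily close to $1$
which are not Jacobians of bi-Lipschitz maps, and by \cite{Mc} there are
bounded functions which are not divergences of Lipschitz fields.

The closest positive result is due to Prasolov \cite{Pr}. In the plane, he
extends a bi-Lipschitz embedding of the boundary of a square, enclosing the
correct area, to an area-preserving bi-Lipschitz map. His proof corrects the
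Jacobian of Tukia's planar extension. For an explicit map between a ball and
a cube see \cite{GHKR}, and for divergence-free extension from Lipschitz
domains in endpoint spaces see \cite{GS}.

In Section~\ref{sec2} we show that the answer is governed by the
{\em improved Poincar\'e inequality}
\begin{equation}\label{P}\tag{P}
\int_\Omega|p-p_\Omega|\,dx\le c_P\int_\Omega\delta\,|\nabla p|\,dx
\quad\forall p\in L^1(\Omega)\cap W^{1,1}_{\rm loc}(\Omega),
\end{equation}
where $\delta(x)=\dist(x,\R^d\setminus\Omega)$ and $p_E$ is the mean of $p$
over $E$. It holds in all John domains, thus in Lipschitz domains and in a
disk with a straight crack, see \cite[Section~2]{JKK} and references therein.
Under \eqref{P}, the correction \eqref{IC} exists for all flows of Lipschitz
velocities, and it is analytic in the perturbation near the identity. If
$d\ne4$, it exists for every bi-Lipschitz deformation, however large.
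Conversely, \eqref{P} is necessary already for small smooth perturbations.
No regularity of $\partial\Omega$ is assumed. As a consequence, for $d\ne4$
the bi-Lipschitz Jacobian problem obeys a local-to-global principle.

Several tools are borrowed. We use the flow method of \cite{Mos}, and we
split the divergence equation over Whitney cubes as in \cite{DRS,DMRT}.
The passage from an isoperimetric inequality to a bounded flow on a graph is
familiar from \cite{BW}. For large deformations we combine the smoothing
theory of \cite{KS} with Carleson's finiteness argument \cite{Ca}, which was
developed in \cite{TV,Ki}; for planar smoothing see also \cite{DP}.

In Section~\ref{sec3} we return to the Stokes problem. If Hardy's inequality
holds in $\Omega$, the two assumptions of \cite{KO} turn out to be
equivalent: the bijection \eqref{BS} can always be restored by \eqref{IC} if
and only if the divergence is surjective.

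\section{Constant Jacobian for Lipschitz shape perturbations}\label{sec2}

Let $\Omega\subset\R^d$, $d\ge2$, be bounded, open and connected. An
{\em $L$-deformation} of $\Omega$ is a homeomorphism $\phi$ onto an open set
of $\R^d$ such that $\phi$ and $\phi^{-1}$ are locally $L$-Lipschitz. Let
$G_K(\Omega)$ consist of the $K$-bi-Lipschitz homeomorphisms of $\R^d$ fixing
every point outside $\Omega$, and let $G(\Omega)=\bigcup_KG_K(\Omega)$.
We call $\phi$ {\em correctable} if $\phi\circ h$ satisfies \eqref{CJ} for
some $h\in G(\Omega)$. The space of Lipschitz vector fields on $\R^d$, normed
by $|\theta(0)|+\|\nabla\theta\|_\infty$, is denoted by $\Lip$.

Two elementary facts will be used. First, if $\delta'$ is the distance
function of $\phi(\Omega)$, then
\begin{equation}\label{dist}
\frac{\delta}{L}\le\delta'\circ\phi\le L\delta,\qquad
\frac1L\le\frac{|\phi(x)-\phi(y)|}{|x-y|}\le L
\quad\text{if }0<|x-y|<\delta(x).
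\end{equation}
To get the first pair of bounds, map the segment to a nearest boundary point
by $\phi$ or $\phi^{-1}$. The second pair follows along segments, unless
$|\phi(x)-\phi(y)|\ge\delta'(\phi(x))$, in which case the lower bound follows
from the first pair. Second, for $w$ locally Lipschitz in $\Omega$ and
extended by zero,
\begin{equation}\label{zero}
|w|\le M\delta,\quad|\nabla w|\le M\quad\Longrightarrow\quad
w\text{ is $2M$-Lipschitz on }\R^d,
\end{equation}
as one sees by comparing $|x-y|$ with $\max(\delta(x),\delta(y))$.
For such a field $\int_\Omega\dv w\,dx=0$, since $\nabla w=0$ a.e. outside
$\Omega$.

Let $\mathcal W$ be the family of {\em Whitney cubes}, the maximal closed
dyadic cubes with $\dist(Q,\R^d\setminus\Omega)\ge10\diam Q$. We write $x_Q$
for the center, $\ell_Q$ for the side, $tQ$ for the concentric dilate, and
$Q_0=[-\frac12,\frac12]^d$. Then
\begin{equation}\label{whit}
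8\diam Q\le\delta\le24\diam Q\quad\text{on }5Q .
\end{equation}
Thus $\ell_R\le2\ell_Q$ if $5Q$ meets $5R$, and the cubes $5Q$ have bounded
overlap. We write $Q\sim R$ for distinct touching cubes. Fix a smooth
nonnegative partition of unity $\chi_Q$ on $\Omega$, supported in $\frac98Q$,
with $|\nabla^k\chi_Q|\le C_k\ell_Q^{-k}$. Two supports meet only if the cubes
touch, and $\chi_Q=1$ on $\frac12Q$. Let $b_Q\ge0$ be rescaled copies of one
smooth function, supported in $\frac12Q$, with unit integral. Finally, fix a
largest cube $Q_*$ and put $g_*=1-|\Omega|\,b_{Q_*}$.

We introduce {\em weighted H\"older spaces} $Y$ of functions and $X$ of
vector fields on $\Omega$ by the norms
\begin{align*}
\|g\|_Y&=\sup_{Q\in\mathcal W}\|g(x_Q+\ell_Q\,\cdot\,)\|_{C^{0,1/2}(2Q_0)},\\
\|w\|_X&=\sup_{Q\in\mathcal W}\ell_Q^{-1}
\|w(x_Q+\ell_Q\,\cdot\,)\|_{C^{1,1/2}(2Q_0)} .
\end{align*}
The space $Y$ is a Banach algebra, and
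$\|g\|_Y\le C(\|g\|_\infty+\|\delta\nabla g\|_\infty)$. Partial derivatives
map $X$ boundedly into $Y$, and $X\subset\Lip$ by \eqref{zero}. Let $Y_0$ be
the subspace of $Y$ with zero mean.

\begin{theorem}\label{th1}
Inequality \eqref{P} holds if and only if, for some $c_*$,
\begin{equation}\label{Pstar}
\Bigl|\int_\Omega p\,g_*\,dx\Bigr|\le c_*\int_\Omega\delta|\nabla p|\,dx
\quad\forall p\in C_0^\infty(\Omega).
\end{equation}
In this case there is a linear operator $\mathcal R:Y_0\to X$ with
$\dv\mathcal Rg=g$, whose norm is bounded in terms of $d$ and $c_P$.
\end{theorem}

\begin{proof}
Assume \eqref{P} and apply it to the coordinate functions. Since
$\delta\le C\ell_{Q_*}$, half of the measure of $\Omega$ lies in a ball of
radius $Cc_P\ell_{Q_*}$. Hence $|\Omega|/|Q_*|$ and $\|g_*\|_\infty$ are
bounded in terms of $d,c_P$. As $g_*$ has zero mean, \eqref{Pstar} follows
with $c_*=c_*(d,c_P)$.

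Now assume \eqref{Pstar}. The Hahn--Banach theorem gives a field $v$ with
$|v|\le c_*\delta$ and $\dv v=g_*$ in distributions on $\Omega$. Put
\[
m_Q=\int\chi_Q\,dx,\qquad
F(Q,R)=\int v\cdot(\chi_Q\nabla\chi_R-\chi_R\nabla\chi_Q)\,dx .
\]
The flux $F$ is antisymmetric, vanishes unless $Q\sim R$, and satisfies
$|F(Q,R)|\le Cc_*|Q|$. For $Q\ne Q_*$ we have
$\sum_RF(Q,R)=\int\chi_Qg_*\,dx=m_Q$. With $F^+=\max(F,0)$ this reads
\begin{equation}\label{balance}
T_Q:=\sum_RF^+(Q,R)=m_Q+\sum_RF^+(R,Q),\qquad Q\ne Q_* .
\end{equation}
Set $\pi(Q,R)=F^+(Q,R)/T_Q$ for $Q\ne Q_*$. On sequences indexed by
$\mathcal W\setminus\{Q_*\}$ define the positive operator
$(\mathcal Ma)_Q=\sum_{R\ne Q_*}a_R\pi(R,Q)$. By \eqref{balance},
$m+\mathcal MT\le T$, and iteration yields $\sum_{n\ge0}\mathcal M^nm\le T$.

Let $g\in L^\infty(\Omega)$ have zero mean, and let
$\gamma_Q=\int\chi_Qg\,dx$. Since $|\gamma|\le\|g\|_\infty m$, the series
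$a=\sum_{n\ge0}\mathcal M^n\gamma$ converges in each entry, with
$|a|\le\|g\|_\infty T$ and $a=\gamma+\mathcal Ma$. Define
$\Phi(Q,R)=a_Q\pi(Q,R)$ for $Q\ne Q_*$, and $\Phi(Q_*,R)=0$. Then
\begin{equation}\label{flux}
|\Phi(Q,R)|\le Cc_*|Q|\,\|g\|_\infty,\qquad
\sum_R\bigl(\Phi(Q,R)-\Phi(R,Q)\bigr)=\gamma_Q
\end{equation}
for $Q\ne Q_*$. This holds for $Q_*$ too, because $\Phi$ is absolutely
summable and $\sum_Q\gamma_Q=0$. Consider the functions
\[
g_Q=\chi_Qg-\gamma_Qb_Q+\sum_{R\sim Q}\Phi(Q,R)(b_Q-b_R).
\]
They depend linearly on $g$, have zero mean, and are supported in $4Q$.
By \eqref{flux}, $\sum_Qg_Q=g$ and $|g_Q|\le C(1+c_*)\|g\|_\infty$.
For $p$ as in \eqref{P}, the Poincar\'e inequality on cubes gives
\[
\Bigl|\int_\Omega pg\,dx\Bigr|\le\sum_Q\int|p-p_{4Q}|\,|g_Q|\,dx
\le C(1+c_*)\|g\|_\infty\int_\Omega\delta|\nabla p|\,dx,
\]
which proves \eqref{P} by duality.

If $g\in Y_0$, the rescaled $g_Q$ are bounded in $C^{0,1/2}(\R^d)$ by
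$C(1+c_*)\|g\|_Y$. The Bogovski\u{\i} operator of a cube inverts the
divergence on functions of zero mean, preserves support in the cube, and is
pseudodifferential of order $-1$, see \cite{CM}. It therefore maps such
$C^{0,1/2}$ data boundedly into $C^{1,1/2}(\R^d)$. We apply it to $g_Q$ in
$4Q$ and define $\mathcal Rg$ as the sum of the resulting fields.
\end{proof}

\subsection{Small perturbations and kinematic flows}

The obstruction of \cite{BK,Mc} comes from oscillations inside $\Omega$.
Near the identity these can be removed by a linear operation.

\begin{theorem}\label{th2}
Let \eqref{P} hold. There are $\varepsilon,C>0$ depending on $d,c_P$ and a
real-analytic map
$\Psi:\{\theta\in\Lip:\|\nabla\theta\|_\infty<\varepsilon\}\to\Lip$ such that
\begin{subequations}\label{Psi}
\begin{gather}
\Psi(\theta)=\theta\ \text{ outside }\Omega,\qquad
\|\nabla\Psi(\theta)\|_\infty\le C\|\nabla\theta\|_\infty\le\tfrac12,
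\label{Psia}\\
\det(I+\nabla\Psi(\theta))=|(\id+\theta)(\Omega)|/|\Omega|\ \text{ in }\Omega .
\label{Psib}
\end{gather}
\end{subequations}
In particular, $\id+\theta$ is correctable. The bounded linear operator
$\mathcal T=\Psi'(0)$ satisfies, for all $\Lambda\in\Lip$,
\begin{equation}\label{T}
\mathcal T\Lambda=\Lambda\ \text{ outside }\Omega,\qquad
\dv\mathcal T\Lambda=(\dv\Lambda)_\Omega\ \text{ in }\Omega .
\end{equation}
\end{theorem}

\begin{proof}
Let $S\theta=\sum_Q\theta(x_Q)\chi_Q$ in $\Omega$ and $S\theta=\theta$
elsewhere. Since $\sum_Q\chi_Q=1$, in $\Omega$ we have
\[
|S\theta-\theta|\le C\delta\|\nabla\theta\|_\infty,\qquad
|\nabla S\theta|+\delta|\nabla^2S\theta|\le C\|\nabla\theta\|_\infty .
\]
So $S$ is bounded on $\Lip$ by \eqref{zero}, and
$\|\nabla S\theta\|_Y\le C\|\nabla\theta\|_\infty$.

Write $\det(I+M)=1+\operatorname{tr}M+N(M)$, where all terms of the polynomial
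$N$ have degree at least two. Let $\Pi g=g-g_\Omega$, and consider in $Y_0$
the equation
\begin{equation}\label{fix}
g=-\Pi\bigl[\dv S\theta+N(\nabla S\theta+\nabla\mathcal Rg)\bigr].
\end{equation}
Suppose that $\|g\|_Y\le r\le1$ and $\|\nabla\theta\|_\infty<\varepsilon\le r$.
The right-hand side then has Lipschitz constant at most $Cr$ in $g$, and at
$g=0$ its norm is at most $C\|\nabla\theta\|_\infty$. Choosing $r$ and then
$\varepsilon$ small, we obtain a contraction of the ball. Its fixed point
satisfies $\|g(\theta)\|_Y\le C\|\nabla\theta\|_\infty$. It is analytic in
$\theta$ by the implicit function theorem, since \eqref{fix} is polynomial.

Set $\Psi(\theta)=S\theta+\mathcal Rg(\theta)$. After decreasing
$\varepsilon\le\frac12$, we have \eqref{Psia}. Both $\id+\theta$ and
$\id+\Psi(\theta)$ are bi-Lipschitz homeomorphisms of $\R^d$. They agree
outside $\Omega$, so they differ by an element of $G(\Omega)$ and map $\Omega$
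onto the same set. By \eqref{fix} the determinant in \eqref{Psib} is constant,
and integration identifies its value. Finally,
$\mathcal T\Lambda=S\Lambda-\mathcal R\Pi\dv S\Lambda$ and
$(\dv S\Lambda)_\Omega=(\dv\Lambda)_\Omega$, which gives \eqref{T}.
\end{proof}

\begin{corollary}\label{cor1}
Let \eqref{P} hold, and let $\phi_s$, $0\le s\le T$, be bi-Lipschitz
homeomorphisms of $\R^d$ with $\phi_0=\id$. Suppose that $s\mapsto\phi_s$ is
continuous in $\Lip$, or that it is the flow of a continuous velocity
$\Lambda(s,x)$ which is Lipschitz in $x$ uniformly in $s$. Then every
$\phi_s$ is correctable.
\end{corollary}

\begin{proof}
In both cases the $\phi_s$ have a common bi-Lipschitz constant, and
$\|\nabla(\phi_s\circ\phi_r^{-1})-I\|_\infty\to0$ uniformly as $s-r\to0$.
By \eqref{dist} and a change of variables, the domains $\phi_r(\Omega)$
satisfy \eqref{P} with a common constant. Hence, for $s-r$ below a fixed
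threshold, Theorem~\ref{th2} corrects $\phi_s\circ\phi_r^{-1}$ by some
$k\in G(\phi_r(\Omega))$. If $h$ corrects $\phi_r$, then
$\phi_r^{-1}\circ k\circ\phi_r\circ h\in G(\Omega)$ corrects $\phi_s$.
Finitely many such steps prove the assertion.
\end{proof}

\subsection{Large deformations}

A general deformation comes with no path to the identity, and averaging
destroys its injectivity. We prepare a different argument by two lemmas.
A density $\rho\in C^1(\Omega)$ is called {\em $M$-regular} if
$M^{-1}\le\rho\le M$ and $\delta|\nabla\rho|\le M$.

\begin{lemma}\label{moser}
Let \eqref{P} hold, and let $\rho_0,\rho_1$ be $M$-regular with equal
integrals. Then $(\rho_1\circ h)Jh=\rho_0$ in $\Omega$ for some
$h\in G_K(\Omega)$, where $K=K(d,c_P,M)$.
\end{lemma}

\begin{proof}
Put $\rho_t=(1-t)\rho_0+t\rho_1$ and $v_t=\mathcal R(\rho_0-\rho_1)/\rho_t$.
Then $|v_t|\le C\delta$ and $|\nabla v_t|\le C$. By \eqref{zero}, the zero
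extension of $v_t$ generates a flow $h_t\in G_K(\Omega)$, which is $C^1$ in
$\Omega$. Since $\partial_t\rho_t+\dv(\rho_tv_t)=0$, the product
$(\rho_t\circ h_t)Jh_t$ does not depend on $t$. Take $h=h_1$.
\end{proof}

The second lemma rests on the following known results of geometric topology.

\smallskip
(T1) {\em Let $U$ be an open cube, and let $A,B,B^+$ be compact sets with
$A\subset U$ and $B\subset\inn B^+$. For each $\varepsilon>0$ there is
$\eta>0$ with the following property. If $e:U\to\R^d$ is a topological
embedding with $|e-\id|\le\eta$ and $e=\id$ on $B^+\cap U$, then there is a
homeomorphism $k$ of $\R^d$ with $|k-\id|\le\varepsilon$, $k=e$ on $A$, and
$k=\id$ near $B\cup(\R^d\setminus U)$.}

\smallskip
(T2) {\em Let $d\ne4$, and let $Z\subset\R^d$ be a closed polyhedron with
bounded complement. The homeomorphisms of $\R^d$ which are local
diffeomorphisms near $Z$ fall into finitely many classes with the following
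property. For $k,\bar k$ in one class and any $\varepsilon>0$, there is a
homeomorphism $\vartheta$ of $\R^d$ with $\vartheta=\id$ on $Z$ and
$|\vartheta-\id|\le\varepsilon$, such that $k\circ\vartheta\circ\bar k^{-1}$
is a diffeomorphism.}

\smallskip
(T3) {\em Let $d\ne4$, let $\phi:D\to\R^d$ be a topological embedding of an
open cube, and let $\varepsilon:D\to(0,\infty)$ be continuous. Then there is a
diffeomorphism $\xi:D\to\phi(D)$ with $|\xi-\phi|\le\varepsilon$.}

\smallskip
Here diffeomorphisms are of class $C^\infty$. Assertion (T1) is the relative
deformation theorem \cite[Theorem~5.1]{EK}. That theorem changes $e$ within a
compact subset of $U$ to a nearby embedding $e_1$ which is the identity near
$A\cup(B\cap U)$, and we take $k=e_1^{-1}\circ e$ in $U$.

For $d\ge5$, the classes in (T2) are the concordance classes relative to $Z$
of the smooth structures pulled back by $k$. They are classified by homotopy
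classes of maps $(\R^d,Z)\to({\rm TOP/O},*)$, see
\cite[Essay~IV, Theorem~10.1]{KS}. These are finite in number, since there are
finitely many relative cells and the homotopy groups of ${\rm TOP/O}$ are
finite, see \cite[Essay~V, \S5]{KS}. Concordant structures are related by an
arbitrarily small relative isotopy, see \cite[Essay~I, Theorem~4.1]{KS}. The
same theorems give (T3), because $D$ is contractible. For $d\le3$, both (T2),
with a single class, and (T3) are the approximation theorems of Moise and
Munkres \cite{Moi,Mu}.

\begin{lemma}\label{smooth}
Let $d\ne4$, and let $\phi$ be an $L$-deformation of an open cube $D$. There
is $k\in G_K(D)$ such that $\phi\circ k$ is a diffeomorphism of $D$ onto
$\phi(D)$ whose Jacobian is $K$-regular in $D$. Here $K=K(d,L)$.
\end{lemma}

\begin{proof}
We start from (T3), which gives no bounds on derivatives, and modify the
approximation until it is built from finitely many model maps.

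{\em Step 1: replacement in one cube.}
Let $U=\inn5Q_0$. Call a smooth embedding $\xi:U\to\R^d$
{\em $\eta$-admissible} if $|\xi-\varphi|\le\eta$ for some $L$-bi-Lipschitz
$\varphi:U\to\R^d$ with $|\varphi(0)|\le\sqrt d$. Let $B\subset\inn B^+$,
where $B,B^+$ are finite, possibly empty, unions of closed cubes, and let
$0<\varepsilon\le\frac12$. We claim that there is
$\eta=\eta(d,L,B,B^+,\varepsilon)>0$ with the following property.

{\em Let $\mathcal F$ be a family of $\eta$-admissible maps having finitely
many restrictions to $B^+\cap U$. Then there are diffeomorphisms $\omega_\xi$
of $\R^d$, $\xi\in\mathcal F$, equal to the identity on $B$ and outside
$4Q_0$, with $|\omega_\xi-\id|\le\varepsilon$, such that the maps
$\xi\circ\omega_\xi$ have finitely many restrictions to $2Q_0$.}

By the Arzel\`a--Ascoli theorem we may split $\mathcal F$ into finitely many
parts, and so assume that all its members agree on $B^+\cap U$ and lie within
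$2\eta$ of one $\varphi$. Fix $\xi_*\in\mathcal F$, and let $5L\eta<\frac12$.
For $x\in4Q_0$ and $|y-x|=5L\eta$, the vector $\xi(y)-\xi_*(x)$ differs by at
most $4\eta$ from $\varphi(y)-\varphi(x)$, whose length is at least $5\eta$.
By degree theory, $\xi$ takes the value $\xi_*(x)$ inside this sphere. Thus
$e_\xi=\xi^{-1}\circ\xi_*$ is a smooth embedding of $\inn4Q_0$. It is within
$5L\eta$ of the identity and fixes the points of $B^+$ in its domain.

For small $\eta$, (T1) gives homeomorphisms $k_\xi$ with
$|k_\xi-\id|\le\varepsilon/3$, equal to $e_\xi$ on $3Q_0$ and to the identity
near $B\cup(\R^d\setminus\inn4Q_0)$. They are local diffeomorphisms near
\[
Z=\tfrac52Q_0\cup B\cup(\R^d\setminus\inn4Q_0).
\]
In each class of (T2) that occurs, choose a representative $k_{\bar\xi}$.
For $k_\xi$ in this class, let
$\omega_\xi=k_\xi\circ\vartheta\circ k_{\bar\xi}^{-1}$ be the diffeomorphism
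from (T2), with $|\vartheta-\id|\le\varepsilon/3$. If $x\in2Q_0$, then
$y=k_{\bar\xi}^{-1}(x)\in\frac52Q_0$, and
\[
\xi(\omega_\xi(x))=\xi(e_\xi(y))=\xi_*(y)
=\bar\xi(e_{\bar\xi}(y))=\bar\xi(x).
\]
This proves the claim.

{\em Step 2: induction over Whitney cubes.}
By scaling, let $D=(0,1)^d$, and let $\delta,\mathcal W$ refer to $D$.
Color $\mathcal W$ with colors $1,\dots,n$, where $n=n(d)$, so that the cubes
$5Q$ of each color are disjoint. Put $\tau_j=2-j/(2n)$. Choose
$y_Q\in\ell_Q\mathbb Z^d$ nearest to $\phi(x_Q)$, and for a map $\xi$ on $D$
write
\[
\xi^Q(x)=\ell_Q^{-1}\bigl(\xi(x_Q+\ell_Qx)-y_Q\bigr),\qquad x\in U .
\]
By \eqref{dist} and \eqref{whit}, $\phi^Q$ is $L$-bi-Lipschitz, and
$|\phi^Q(0)|\le\sqrt d$. If $5Q$ meets $5R$, then $(x_R-x_Q)/\ell_Q$ and
$(y_R-y_Q)/\ell_Q$ lie in a bounded subset of $\frac14\mathbb Z^d$. Hence
\begin{equation}\label{overlap}
\xi^Q=\beta\circ\xi^R\circ\alpha\quad\text{on the overlap},
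\end{equation}
with affine maps $\alpha,\beta$ from a finite set depending only on $d,L$.

For $Q$ of color $j$, take the cubes $R$ of smaller color with
$5R\cap5Q\ne\emptyset$. Let $B$ and $B^+$ be the unions of the corresponding
cubes $\tau_jR$ and $\tau_{j-1}R$, in the rescaled coordinates of $Q$.
Only finitely many pairs $(B,B^+)$ occur. We choose tolerances backwards,
starting from $\eta_n=1/(2L)$. Given $\eta_j$, take $\eta\le\eta_j$ valid in
Step~1 for $\varepsilon=\eta_j/L$ and all these pairs, and set
$\eta_{j-1}=\eta/(24\sqrt d)$.

We construct, simultaneously for all $L$-deformations $\phi$ of $D$,
diffeomorphisms $\xi_j:D\to\phi(D)$ with two properties:
\begin{itemize}
\item[(a)] $|\xi_j-\phi|\le\eta_j\delta$;
\item[(b)] the restrictions of $\xi_j^Q$ to $\tau_jQ_0$ form a finite set, as
$\phi$ varies and $Q$ runs over the cubes of color at most $j$.
\end{itemize}
The map $\xi_0$ is given by (T3). Suppose that $\xi_{j-1}$ is constructed.
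Consider the maps $\xi_{j-1}^Q$ with $Q$ of color $j$ and a given pair
$(B,B^+)$. They are $\eta$-admissible by (a) and \eqref{whit}. They have
finitely many restrictions to $B^+\cap U$ by (b) and \eqref{overlap}. Define
$\xi_j$ by composing $\xi_{j-1}$, in each of the disjoint cubes $5Q$, with the
rescaled diffeomorphism from Step~1. Nothing changes on $\tau_jR$ for $R$ of
smaller color, so (b) holds. On a modified cube,
$|\xi_j^Q-\phi^Q|\le\eta+L\varepsilon\le2\eta_j$, so (a) follows from
\eqref{whit}.

For $\xi=\xi_n$, property (b) bounds $|\nabla\xi|$, $|(\nabla\xi)^{-1}|$ and
$\delta|\nabla^2\xi|$ in terms of $d,L$. Thus $J\xi$ is regular. The
homeomorphism $k=\phi^{-1}\circ\xi$ of $D$ and its inverse have gradients
bounded in terms of $d,L$. By (a) and \eqref{dist}, $|k-\id|\le\delta/2$,
and therefore $|k^{-1}-\id|\le\delta$. Now \eqref{zero} gives $k\in G_K(D)$.
\end{proof}

\begin{theorem}\label{th3}
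Let $d\ne4$ and let \eqref{P} hold. Then every $L$-deformation $\phi$ of
$\Omega$ is correctable by some $h\in G_K(\Omega)$, where $K=K(d,L,c_P)$.
\end{theorem}

\begin{proof}
We smooth $\phi$ only within separate cubes, so that the topology of $\Omega$
causes no obstruction. Define
\[
\sigma=L^{-d}+\sum_{Q\in\mathcal W}
\Bigl(\int_QJ\phi\,dx-L^{-d}|Q|\Bigr)b_Q .
\]
The coefficients lie between $0$ and $L^d|Q|$. Hence $\sigma$ is $M$-regular,
with $M=M(d,L)$, both in $\Omega$ and in each domain $D=\inn Q$. Moreover,
$\int_D\sigma\,dx=|\phi(D)|$.

Cubes satisfy \eqref{P} with a constant depending only on $d$. In each $D$ we
apply Lemma~\ref{smooth}, and then Lemma~\ref{moser} with
$\rho_1=J(\phi\circ k)$ and $\rho_0=\sigma$. This yields $h_Q\in G_{K_1}(D)$
with $J(\phi\circ h_Q)=\sigma$ in $D$, where $K_1=K_1(d,L)$.

Let $h'=h_Q$ on each $Q$ and $h'=\id$ elsewhere. A segment whose ends are not
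in one cube splits into at most two pieces lying in single cubes and one piece
whose ends are fixed by $h'$. So $h'$ and, likewise, its inverse are
$K_1$-Lipschitz. Thus $h'\in G_{K_1}(\Omega)$ and $J(\phi\circ h')=\sigma$
a.e. Finally, Lemma~\ref{moser} in $\Omega$ gives $h''$ with
$(\sigma\circ h'')Jh''=\sigma_\Omega=|\phi(\Omega)|/|\Omega|$.
We take $h=h'\circ h''$.
\end{proof}

We record two consequences. The first shows that the obstruction of
\cite{BK,Mc} is purely local.

\begin{corollary}
Let $d\ne4$, let \eqref{P} hold, and let $\rho\in L^\infty(\Omega)$ have mean
$1$. The equation $\det\nabla h=\rho$ a.e. in $\Omega$ has a solution
$h\in G(\Omega)$ if and only if each point of $\overline\Omega$ has an open
neighborhood $V$ such that $\rho=J\phi_V$ a.e. in $V\cap\Omega$ for some
bi-Lipschitz map $\phi_V:V\cap\Omega\to\R^d$.
\end{corollary}

\begin{proof}
Necessity is clear. For sufficiency, take a finite subcover. Divide every
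Whitney cube into the same number of congruent cubes, so that each small cube
lies in one set $V$. The proof of Theorem~\ref{th3} treats the cubes
separately. It therefore applies to the small cubes, each with its own map
$\phi_V$, and gives $h\in G(\Omega)$ with $(\rho\circ h)Jh=1$. The inverse of
$h$ preserves orientation and solves the equation.
\end{proof}

The second shows that, for $d\ne4$, the requirement on the Jacobian in
\cite[Assumption~3.2]{HR} places no restriction on the geometry.

\begin{corollary}
Let $d\ne4$. If $\partial\Omega$ can be flattened near a point by a
bi-Lipschitz chart, then it can be flattened by an area-preserving
bi-Lipschitz chart, which agrees with the given one on $\partial\Omega$ up to
a dilation.
\end{corollary}

\begin{proof}
Restrict the inverse chart to a box $(-r,r)^{d-1}\times(-a,b)$ whose parts
below and above $x_d=0$ have images of equal measure. Stretch the last
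coordinate piecewise linearly to obtain a cube. Theorem~\ref{th3}, applied in
both half-cubes, makes the Jacobian equal to one constant and changes nothing
on $x_d=0$. A dilation of the cube makes this constant $1$.
\end{proof}

\subsection{Characterization of the admissible domains}

We now show that the assumption \eqref{P} cannot be weakened.

\begin{theorem}\label{th4}
For a bounded domain $\Omega\subset\R^d$, $d\ge2$, the following are
equivalent.
\begin{itemize}
\item[(i)] Inequality \eqref{P} holds.
\item[(ii)] Every $\Lambda\in\Lip$ with $\int_\Omega\dv\Lambda\,dx=0$ agrees
outside $\Omega$ with a Lipschitz field which is divergence-free in $\Omega$.
\item[(iii)] Every map $\phi=\id+\theta$ with
$\theta\in C_0^\infty(\R^d;\R^d)$, $|\phi(\Omega)|=|\Omega|$ and
$\|\nabla\theta\|_\infty$ sufficiently small is correctable.
\item[(iv)] Every map in the flow of a velocity $\Lambda\in\Lip$ is
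correctable.
\end{itemize}
If $d\ne4$, they are also equivalent to:
\begin{itemize}
\item[(v)] For every $L$, each $L$-deformation of $\Omega$ is correctable.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorems~\ref{th2}, \ref{th3} and Corollary~\ref{cor1}, (i) implies all the
other assertions. Clearly (v) implies (iii). It remains to derive
\eqref{Pstar} from each of (ii), (iii) and (iv).

Extend $g_*$ to $\zeta\in C_0^\infty(\R^d)$ with zero integral, and choose
$\Lambda\in C_0^\infty(\R^d;\R^d)$ with $\dv\Lambda=\zeta$. Under (ii),
subtracting the divergence-free field from $\Lambda$ gives $w$ with
$|w|\le C\delta$ and $\dv w=g_*$ in $\Omega$. This implies \eqref{Pstar}.

For the other two cases we first prove that every $h\in G_K(\Omega)$ satisfies
\begin{equation}\label{move}
\int_\Omega|p\circ h-p|\,dx\le C_h\int_\Omega\delta|\nabla p|\,dx
\quad\forall p\in C^1(\Omega)\cap L^\infty(\Omega).
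\end{equation}
We claim that Whitney cubes containing $x$ and $h(x)$ are joined by a chain of
touching cubes whose length is bounded independently of $x$. Suppose that the
shortest lengths tend to infinity along points $x_n$. Translate $x_n$ to $0$
and dilate by $1/\delta(x_n)$. The rescaled maps and distance functions
satisfy $|h_n-\id|\le(K+1)\delta_n$ and $\delta_n(0)=1$. Along a subsequence
they converge locally uniformly to $h_\infty$ and $\delta_\infty$. The limit
$h_\infty$ is an orientation-preserving bi-Lipschitz homeomorphism of $\R^d$.
It fixes $\{\delta_\infty=0\}$ pointwise, hence permutes the components of
$\{\delta_\infty>0\}$.

The component $W$ containing $0$ is mapped onto itself. This is a case of the
theorem of Brown and Kister \cite{BrK}, and can be seen as follows. Otherwise,
the map equal to $h_\infty$ on $W$ and to the identity elsewhere is continuous
and proper, and has degree zero because it omits $W$. But a point of
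$h_\infty(W)$ has exactly two preimages, both of local degree $+1$, which is
impossible. Thus $0$ and $h_\infty(0)$ are joined by a polygonal path in $W$.
For large $n$ we continue it by a short segment to $h_n(0)$. On the resulting
paths $\delta_n$ lies between two positive constants, so they meet a bounded
number of rescaled Whitney cubes. This contradiction proves the claim.

On $Q\cap h^{-1}(R)$ we estimate
\[
|p\circ h-p|\le|p\circ h-p_R|+|p_R-p_Q|+|p_Q-p| .
\]
After integration and summation, the first and last terms contribute at most
$(K^d+1)\sum_Q\int_Q|p-p_Q|\,dx$. The Poincar\'e inequality on $5Q$ gives
\begin{equation}\label{local}
\int_Q|p-p_Q|\,dx+\sum_{R\sim Q}|Q|\,|p_Q-p_R|
\le C\int_{5Q}\delta|\nabla p|\,dx .
\end{equation}
We sum the middle term along the chains. The cubes of a chain have comparable
sizes, and each cube occurs in a bounded number of chains. Hence \eqref{local}
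yields \eqref{move}.

Assume (iii). For small $s>0$, let $\phi$ be the time-one map of the velocity
$s\Lambda/(1+(1-t)s\zeta)$. As in Lemma~\ref{moser}, $J\phi=1+s\zeta$. So
$|\phi(\Omega)|=|\Omega|$, and $\nabla\phi-I=O(s)$. If $h$ corrects $\phi$,
then $(J\phi\circ h)Jh=1$, and a change of variables gives
\[
\int_\Omega(p\circ h-p)\,dx=s\int_\Omega p\,g_*\,dx .
\]
Now \eqref{move} implies \eqref{Pstar}.

Assume (iv), and let $\phi$ be the flow of $\Lambda$ at a small time $s>0$.
Then $J\phi/(J\phi)_\Omega=1+s(g_*+r_s)$, where $r_s$ has zero mean and
$\|r_s\|_\infty\to0$ as $s\to0$. Fix $s$ with $|r_s|\le\frac12$. As above,
\begin{equation}\label{almost}
\Bigl|\int_\Omega p\,(g_*+r_s)\,dx\Bigr|\le C\int_\Omega\delta|\nabla p|\,dx
\end{equation}
for bounded $p\in C^1(\Omega)$. Let $a$ be a finitely supported sequence on
$\mathcal W$, and insert $p=\sum_Q|a_Q-a_{Q_*}|\chi_Q$. This function is
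nonnegative and vanishes on $\frac12Q_*$, outside of which
$g_*+r_s\ge\frac12$. We obtain
\begin{equation}\label{discrete}
\sum_Q|Q|\,|a_Q-a_{Q_*}|\le C\sum_Q\sum_{R\sim Q}|Q|\,|a_Q-a_R| .
\end{equation}
For $q\in C_0^\infty(\Omega)$ take $a_Q=q_Q$. By \eqref{local} and
\eqref{discrete}, $\|q-q_{Q_*}\|_{L^1(\Omega)}\le C\|\delta\nabla q\|_{L^1}$,
which implies \eqref{Pstar}.
\end{proof}

\begin{remark}
For bounded simply connected planar domains, \eqref{P} is equivalent to the
John condition, see \cite[Corollary~2.1]{JKK}. Thus an exterior cusp admits
arbitrarily small smooth perturbations of equal area whose boundary values are
not restored by any area-preserving correction \eqref{IC}. This concerns
pointwise boundary values; we make no claim about maps which may slide along
the boundary.
\end{remark}

\section{Example of area-preserving transport: Stokes problem}\label{sec3}

For a force $f\in H^1_{\rm loc}(\R^d;\R^d)$, the {\em no-slip Stokes problem}
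reads
\[
-\Delta u+\nabla\lambda=f,\quad\dv u=0\ \text{ in }\Omega,\qquad
u=0\ \text{ on }\partial\Omega .
\]
Its weak solution $(u,\lambda)\in H^1_0(\Omega;\R^d)\times L^2_0(\Omega)$ is a
saddle point of the {\em Lagrangian}
\[
\mathcal L(w,p;\Omega)=\int_\Omega
\bigl(\tfrac12|\nabla w|^2-f\cdot w-p\dv w\bigr)\,dx ,
\]
and the {\em energy} is $\mathcal E(\Omega)=\mathcal L(u,\lambda;\Omega)$.
The saddle point exists and is unique under the {\em LBB condition}
\begin{equation}\label{LBB}
\dv:H^1_0(\Omega;\R^d)\to L^2_0(\Omega)\quad\text{is surjective}.
\end{equation}
We compare it with the bijection \eqref{BS} by means of
{\em Hardy's inequality}
\begin{equation}\label{Hardy}
\|w/\delta\|_{L^2(\Omega)}\le C\|\nabla w\|_{L^2(\Omega)}
\quad\forall w\in H^1_0(\Omega),
\end{equation}
which holds, for instance, in every bounded simply connected planar domain,
see \cite{An}.

\begin{theorem}\label{th5}
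The equivalent properties in Theorem~\ref{th4} imply \eqref{LBB}.
If \eqref{Hardy} holds, they are equivalent to \eqref{LBB}.
\end{theorem}

\begin{proof}
Both directions pass through the inequality
\begin{equation}\label{P2}
\|p-p_\Omega\|_{L^2(\Omega)}\le C\|\delta\nabla p\|_{L^2(\Omega)}
\quad\forall p\in C_0^\infty(\Omega),
\end{equation}
whose relation to \eqref{LBB} is known from \cite{DMRT,JKK}.

Assume \eqref{P}, and let $c$ be a median of $p$. Then $q=(p-c)|p-c|$ has
median zero, so $\|q\|_{L^1}\le\|q-q_\Omega\|_{L^1}$. Applying \eqref{P} to
$q$ and using the Cauchy--Schwarz inequality, we get \eqref{P2}. By duality,
each $g\in L^2_0(\Omega)$ equals $\dv v$ with $v/\delta\in L^2$. The functions
$\dv(\chi_Qv)=\chi_Qg+v\cdot\nabla\chi_Q$ have zero mean and square-summable
$L^2$ norms. Their Bogovski\u{\i} solutions in $2Q$ add up to a field in
$H^1_0(\Omega;\R^d)$ with divergence $g$.

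Conversely, assume \eqref{LBB} and \eqref{Hardy}. Solving $\dv w=p-p_\Omega$
and integrating by parts gives \eqref{P2}. With another constant, $p_\Omega$
may be replaced there by the mean over $\frac12Q_*$. Insert
$p=\sum_{Q\in E}\chi_Q$ for a finite set $E\subset\mathcal W$. This proves
\eqref{discrete} for the indicator of $E$, and hence for the indicator of its
complement. Integration over level sets extends \eqref{discrete} to all
finitely supported $a$. As shown above, this implies \eqref{Pstar}.
\end{proof}

Now let $\phi_s=\id+\theta_s$, where $\theta_s=s\Lambda+{\rm o}(s)$ in $\Lip$
and $\theta_0=0$. We define the {\em corrected transformation}, its velocity,
and the rate of dilation by
\[
\psi_s=\id+\Psi(\theta_s),\qquad V=\mathcal T\Lambda,\qquad
\kappa=(\dv\Lambda)_\Omega .
\]

\begin{theorem}\label{th6}
Let \eqref{P} hold. For small $|s|$, the map $\psi_s$ agrees with $\phi_s$
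outside $\Omega$ and satisfies \eqref{BS}. It is area-preserving in $\Omega$
whenever $|\phi_s(\Omega)|=|\Omega|$. The energy has the shape derivative
\begin{multline}\label{deriv}
\frac{d}{ds}\mathcal E(\phi_s(\Omega))\Big|_{s=0}=\kappa\,\mathcal E(\Omega)\\
+\int_\Omega\Bigl(\lambda\sum_{i,j}V_{j,i}u_{i,j}
-\sum_{i,j,k}u_{i,k}V_{k,j}u_{i,j}
-\sum_i(V\cdot\nabla f_i)u_i\Bigr)dx ,
\end{multline}
where $u_{i,j}=\partial u_i/\partial x_j$.
\end{theorem}

\begin{proof}
The first assertions follow from \eqref{Psi}. Hence composition with $\psi_s$
transforms the perturbed Lagrangian into
\[
\mathcal L_s(w,p)=j_s\int_\Omega\bigl(\tfrac12|\nabla w\,M_s|^2
-(f\circ\psi_s)\cdot w-p\operatorname{tr}(\nabla w\,M_s)\bigr)dx
\]
on the fixed space $H^1_0(\Omega;\R^d)\times L^2_0(\Omega)$. By
Theorem~\ref{th2}, the constant Jacobian is $j_s=1+s\kappa+{\rm o}(s)$, and
$M_s=(\nabla\psi_s)^{-1}=I-s\nabla V+{\rm o}(s)$ in $L^\infty$. Since
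$f\in H^1_{\rm loc}$, also $f\circ\psi_s=f+s(\nabla f)V+{\rm o}(s)$ in
$L^2(\Omega)$. At $s=0$ the linear optimality system is invertible by
\eqref{LBB}, so its solution is differentiable at $s=0$. By stationarity, the
derivative of the optimal value is
$\partial_s\mathcal L_s(u,\lambda)|_{s=0}$, which is \eqref{deriv}.
\end{proof}

For $\kappa=0$, formula \eqref{deriv} is that of \cite[Corollary~3.1]{KO}.
Thus that corollary reaches every such perturbation which conserves the total
measure. Shape differentiability of no-slip flows in Lipschitz domains is
known by other means, see \cite{BFLS}. The new point here is the existence of
the transformation $\psi_s$.

\section{Conclusion}

In a domain with the improved Poincar\'e inequality, conservation of the total
measure is the only condition needed to realize a Lipschitz flow of the
boundary by area-preserving maps, and no other bounded domains have this
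property. For $d\ne4$ the same holds for arbitrary deformations. In
particular, in three-dimensional elasticity, a boundary displacement of such a
body which is attained by a bi-Lipschitz deformation of the correct total
volume is also attained by an incompressible one.

We have not proved Theorem~\ref{th3} for $d=4$, where (T2) and (T3) are not
available. In that dimension our results cover small perturbations, Lipschitz
flows and continuous paths in $\Lip$, while the case of an arbitrary
bi-Lipschitz deformation remains open.

\end{document}
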